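# Approximating Balanced Hierarchical Markov Chains Without Expanding Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Lewis estimate a product of nonnegative matrices by random walks, at a cost per sample proportional to the number of factors. Many products and Markov chains are far larger than their descriptions, because the same parts are used repeatedly. We obtain the accuracy of the random-walk method at a cost governed by the description. Our algorithm applies to hierarchically specified chains that are *balanced*: they come with a subinvariant measure that is the same, up to scale, inside all copies of a part. For a description with $m$ edges and $n$ nodes, it estimates the absorption probabilities from all sources with the accuracy of $S$ walks from each. It uses $m+nS$ arithmetic operations, times a factor polylogarithmic in $S$, the expanded size, and the range of the measure.

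This gives algorithms for circuits of products, mixtures and resolvents of stochastic matrices with a given common stationary distribution. It also gives the first-passage matrix of an arbitrary quasi-birth–death process, in time nearly linear in the input for fixed accuracy and polylogarithmic in a tail bound on the passage time. Without balance, the same bounds would detect triangles in nearly linear time.

## 1. Introduction

We give a randomized algorithm that estimates the input–output behavior of a large Markov chain from a short hierarchical description. It replaces each part of the chain by a small random matrix, and uses that same matrix wherever the part occurs. We show that the error grows only polylogarithmically with the number of occurrences.

Our starting point is the algorithm of Cohen and Lewis [8]. They represent $A_1\cdots A_k$ by a layered graph and estimate a row from $S$ random walks. An entry holding a fraction $p$ of its row is found to relative error $\epsilon$ when $S\approx 1/(p\epsilon^2)$. They also store samples and reuse them across queries.

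We ask whether stored information can be reused *within* a product. The question arises for periodic and self-similar schedules, for probabilistic programs that call procedures, and for queues, whose states form identical levels. In these settings a walk can be exponentially longer than the description, while exact evaluation needs dense matrix multiplication. Plain reuse of samples fails, because the same sampling error is made again in every copy.

**Estimation for hierarchical chains.**

A *network* consists of a finite node set $V$, positive weights $\mu(v)$, and a nonnegative $V\times V$ *flow* matrix $F$. It is *balanced* if the row sum and the column sum of $F$ at each node $v$ are both at most $\mu(v)$. Its walk moves from $u$ to $v$ with probability $F(u,v)/\mu(u)$, and stops with the remaining probability. Thus balance says that $\mu$ is subinvariant for the walk.

Some nodes without incoming flow are designated as *sources*, and some others without outgoing flow as *sinks*. The *transfer matrix* $P$ gives the probability that the walk from a given source stops at a given sink.

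A *program* is a list of *modules*. A module has *terminals*, weighted *inner nodes*, explicit flow edges among these nodes, and *calls*. A call names an earlier module, a positive scale, and an injective map from that module's terminals to the caller's nodes.

To *expand* a module, replace each call by a fresh copy of the expansion of the called module. The flows and inner weights of the copy are multiplied by the scale, and parallel flows add. The terminals of the last module have weights and are the sources and sinks. Its expansion is the network of the program.

We assume that every module has a terminal and is used. Let $m$ be the number of explicit edges in the program. Let $n$ be the number of nodes in all modules, plus the number of terminals of all calls. Running times count arithmetic operations and comparisons on reals.

**Theorem 1.1** *Suppose that a program expands to a balanced network with transfer matrix $P$, and let $S\ge1$. Let $R\ge 2$ be at least $m+n$, $S$, the number of module copies in the expansion, and $\mu(V)/\mu(s)$ for every source $s$. In time*
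$$(m+nS)\log^{O(1)}R$$
*a randomized algorithm computes a nonnegative matrix $\hat P$ with the following property. For every fixed vector $f$ with entries in $[0,1]$, with probability at least $1-R^{-2}$,*
$$\Big|\sqrt{[\hat Pf]_s}-\sqrt{[Pf]_s}\Big|\le \frac1{\sqrt S}\qquad\text{for all sources } s. \tag{1}$$

Apply (1) to the unit vectors. With probability at least $1-1/R$, every entry $p$ of $P$ is estimated to within $2\sqrt{p/S}+1/S$. Up to logarithms, this is the bound of [8] for $S$ independent walks per row. For $\epsilon\le 1$ it has two consequences.

- With $S=9/(p\epsilon^2)$, all entries of value at least $p$ have relative error at most $\epsilon$.
- With $d$ sinks and $S=9d/\epsilon^2$, every row has $\ell_1$ error at most $\epsilon$.

**Matrix circuits.**

Consider a circuit whose inputs are $d\times d$ matrices. Its gates compute $XY$, $qX+(1-q)Y$, or $(1-q)(I-qX)^{-1}$, for constants $0<q<1$. The result of a gate may be used many times.

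Define the *length* of an input to be 1. A product or mixture has length $\ell(X)+\ell(Y)+1$, and a resolvent has length $(\ell(X)+2)/(1-q)$. A circuit that encodes a product of $k$ factors has length $2k-1$.

**Corollary 1.2** *Let the inputs $A_i$ be nonnegative, with $m$ nonzeros in total. Suppose that $A_i\mathbf 1\le\mathbf 1$ and $\pi A_i\le\pi$ for all $i$, where $\pi$ is a given positive probability vector. The output of a circuit with $r\ge1$ gates and length $\ell$ can be estimated as in Theorem 1.1 in time*
$$(m+rdS)\log^{O(1)}(rdS\ell/\pi_{\min}).$$

Up to these logarithms, $\ell_1$ error $\epsilon$ in every row costs $d^2/\epsilon^2$ per gate.

**Chains with a counter.**

A *quasi-birth–death process* has states $(i,x)$, where $i$ is one of $d$ phases and $x$ is an integer level. It moves to $(j,x+e)$ with probability $A_e(i,j)$, for $e\in\{-1,0,1\}$. Let $G(i,j)$ be the probability that, from phase $i$, it first enters the level below in phase $j$. Computing $G$ is the central numerical problem for these processes [13]. It is the least nonnegative solution of
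$$G=A_{-1}+A_0G+A_1G^2,$$
and $G^t$ describes the first descent by $t$ levels. Here no balance assumption is needed.

**Corollary 1.3** *Let $A_{-1},A_0,A_1$ be nonnegative, with $m$ nonzeros in total, and let their sum have row sums at most 1. Let $t,H$ be positive integers and $S\ge1$. Suppose that, from every phase, the first descent by $t$ levels takes a finite time exceeding $H$ with probability at most $1/(8S)$. Then $G^t$ can be estimated as in Theorem 1.1 in time*
$$(m+dS)\log^{O(1)}(2dStH).$$

**Relation to earlier work.**

Apers, Cornelissen and Wang [4] sharpen the bounds of [8], but still pay for every factor. Hierarchical graphs and Markov chains are well studied [10, 14]. Direct elimination works with dense matrices, and costs about $d^\omega$ per gate of a matrix circuit, where $\omega$ is the exponent of matrix multiplication. The same is true of each iteration of logarithmic or cyclic reduction for $G$ [7, 13]. Faster versions assume rank structure in the blocks [6].

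The closest work is the singular-value approximation of Ahmadinejad, Peebles, Pyne, Sidford and Vadhan [2]; see also [3]. It is preserved under products, and it yields nearly linear time sparsification of powers of Eulerian graphs. For general directed graphs, they estimate cut values of the walk started from stationarity.

These guarantees are spectral. With about $\eta^{-2}$ entries per row, the resulting bound on the error of $[Pf]_s$ is $\eta(\sum_j\pi_jf_j^2/\pi_s)^{1/2}$. For uniform $\pi$ this gives additive error $\eta$ in one entry. It gives only $\eta\sqrt{d/2}$ for a set of half the states, and it needs about $p^{-2}$ entries per row to resolve an entry of size $p$. Our bound (1) holds from every source, and depends on the weights only through a logarithm in the running time.

Several of our tools are borrowed:

- Sparsifying by repeated random signs projected onto circulations is due to Jambulapati, Sachdeva, Sidford, Tian and Zhao [12].
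- The doubling identity is that of Peng and Spielman [16]. Peng and Song [15] eliminate nodes of Eulerian graphs in a similar way.
- Our depth reduction adapts that of Ganardi, Jeż and Lohrey [11].
- Bounding the gradients of a walk's density by entropy is a familiar idea; see [5].

The new ingredient is an error bound weighted by the unknown density of the walk (Proposition 2.9). It allows all copies of all modules at one depth to be changed at once (Proposition 2.11).

Section 2 presents and analyzes the algorithm. Sections 3 and 4 prove the corollaries. Section 5 shows what removing the restrictions would imply.

## 2. The method for balanced programs

The algorithm has two stages.

- **Preprocessing:** Rewrite the program so that calls are nested to depth $O(\log^2R)$.
- **Elimination:** Working upward, replace each module by a sparse flow matrix on its terminals.

We write $|F|$ for the number of nonzeros of $F$, and call the sum of its entries its *mass*. We may assume that $R$ exceeds a large constant. After preprocessing we replace $R$ by $R^2$, so that it satisfies the hypotheses for the new program. Put
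$$L=\lceil\log_2R\rceil,\quad \tau=R^{-11},\quad \kappa=24\ln R,\quad \gamma=\frac1{2\sqrt\kappa},\quad D=\lceil CSL^{21}\rceil,$$
where $C$ is a large constant. The notation $\tilde O$ hides powers of $L$. Every matrix that the algorithm handles has at most $R$ rows and $R^3$ nonzeros, apart from the right factor in Algorithm 2.3, which is never pruned.

### 2.1. The algorithm

We view a matrix as a bipartite graph on its rows and columns. A *circulation* is a vector on the edges that sums to zero at every row and every column. We use two published subroutines.

**Fact 2.1** *For a bipartite graph with $N\le R^3$ edges, each of the following takes time $\tilde O(N)$ and fails with probability at most $R^{-6}$.*

*(a) Find vertex-disjoint subgraphs, called pieces, that contain at least half the edges and satisfy the following. For every function $g$ on the vertices of a piece, with degree-weighted mean $\bar g$,*
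$$\lambda\sum_u\deg(u)\,(g(u)-\bar g)^2\le\sum_{uv}(g(u)-g(v))^2,\qquad \lambda=\Omega(L^{-6}). \tag{2}$$
*The degrees and edges here are those of the piece.*

*(b) Given $\xi\in\{-1,1\}^N$, compute its orthogonal projection onto the circulations, to within $\tau$ in each coordinate.*

Part (a) is the expander decomposition of [18] with conductance $\Theta(L^{-3})$, combined with Cheeger's inequality. Part (b) is one Laplacian solve [19]. The failure probabilities are obtained by checking and repeating. The spectral gaps in (a) are checked by the power method, and the solve in (b) by its residual.

**Pruning a matrix.**

**Algorithm 2.2** [Prune an $n_1\times n_2$ nonnegative matrix $F$]

Let $\sigma$ be the initial mass of $F$, and delete the entries below $\tau\sigma$. While $|F|>96L(n_1D+n_2)$, perform the following *round*.

1. Divide the edges into at most $12L$ classes, each with values in an interval $[w,2w)$. Apply Fact 2.1(a) to each class.
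2. In each piece, call a row *active* if it has at least $D$ edges in the piece. Call those edges active too.
3. In each piece, draw independent uniform signs $\xi$ on the active edges. Let $z$ be the projection of $\xi$ onto the circulations on these edges. Define $\hat F(e)=F(e)+\gamma wz(e)$ on active edges, and $\hat F=F$ elsewhere.
4. Compute an approximation $\tilde z$ by Fact 2.1(b), and set $F(e)\leftarrow F(e)+\gamma w(\tilde z(e)-\tau)$ on active edges. Delete the entries below $\tau\sigma$.

The matrix $\hat F$ is used only in the analysis. The stored matrix lies slightly below it. A round *fails* if a subroutine fails or if $|z(e)|>\sqrt\kappa$ for some $e$.

**Multiplying two matrices.**

**Algorithm 2.3** [Multiply nonnegative matrices $F$ and $B$]

1. Remove the zero rows of $B$ and the matching columns of $F$. Make $B$ stochastic by moving its row sums into the columns of $F$.
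2. Repeat $L$ times:
   - Divide each row of $B$ that has at least two nonzeros into two parts, of sizes differing by at most one. Let their masses be $q$ and $1-q$.
   - Make the parts two stochastic rows, and replace the matching column of $F$ by its multiples by $q$ and $1-q$.
   - When all rows have been divided, prune $F$.
3. Now $B$ has one nonzero per row. Compute $FB$ explicitly, prune it, and return it.

Only the pruning changes the value of $FB$.

**Eliminating inner nodes.**

Consider a module without calls. Let $T$ be its terminals, $W$ its inner nodes, and $M$ the diagonal matrix of inner weights. Write its flow in blocks $F_{TT},F_{TW},F_{WT},F_{WW}$.

**Algorithm 2.4** [Eliminate $W$]

1. Multiply $F_{WW}$ by $1-\tau$.
2. Repeat the following simultaneous update $12L$ times, using Algorithm 2.3 for the four products:
$$\begin{aligned}
F_{TT}&\leftarrow F_{TT}+\tfrac12F_{TW}M^{-1}F_{WT}, &
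F_{TW}&\leftarrow \tfrac12F_{TW}+\tfrac12F_{TW}M^{-1}F_{WW},\\
F_{WT}&\leftarrow \tfrac12F_{WT}+\tfrac12F_{WW}M^{-1}F_{WT}, &
F_{WW}&\leftarrow \tfrac12F_{WW}M^{-1}F_{WW},\qquad M\leftarrow\tfrac12M .
\end{aligned}$$
3. Delete $F_{WW}$.
4. Replace the module by the flow $F_{TT}+F_{TW}M^{-1}F_{WT}$ on $T$, using Algorithm 2.3. Prune this flow.

**The whole algorithm.**

The *height* of a module is the length of the longest chain of calls that starts in it. After preprocessing, take the modules in order of height. In each, substitute for the calls the matrices already computed, and apply Algorithm 2.4. If $F$ is the flow obtained for the last module, return $\hat P(s,v)=F(s,v)/\mu(s)$.

### 2.2. Example

Take the fair walk on $\{0,\ldots,2k\}$, started at $k$ and stopped at the ends. It has a program of size $O(\log k)$, built by doubling a module that holds the two edges leaving one position.

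Suppose that we replace the flows $(\frac12,\frac12)$ of this module by the frequencies in $S$ coin flips. Every position acquires the same bias, of order $1/\sqrt S$. For $k\gg\sqrt S$, this bias decides where the walk ends, and the answer $\frac12$ is replaced by nearly 0 or 1.

That replacement preserved the row sum of the module, but not its column sums. The perturbations of Algorithm 2.2 preserve both, separately in every piece. Within a piece, the density of the walk is nearly constant unless the walk gains entropy there. A constant density cancels the error, and the total entropy available is logarithmic. Section 2.4 makes this precise.

### 2.3. Correctness and running time

**Proposition 2.5** *In time $\tilde O(m+n)$, a program can be replaced by one of height $O(L^2)$ with the same network and the same $m$. This multiplies $n$ by $O(L)$ and the number of module copies by at most 2.*

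**Proof:** Let $a(X)$ be the number of copies of module $X$ in the whole expansion. Let $b(X)$ be the number of module copies in the expansion of $X$. A call is *heavy* if the caller and the called module agree in both $\lfloor\log_2a\rfloor$ and $\lfloor\log_2b\rfloor$, and *light* otherwise.

The value $a(X)$ is the sum of the callers' values over the calls to $X$. The value $b(X)$ exceeds the sum of the called modules' values over the calls from $X$. Hence each module makes at most one heavy call and receives at most one, so the heavy calls form disjoint paths. Both numbers are monotone along a chain of calls. A chain therefore has at most $2L$ light calls.

Consider a maximal heavy path $X_k\to\cdots\to X_1$, possibly with $k=1$. Rescale its modules, compensating in the calls to them, so that its heavy calls have scale 1. Identify nodes along these calls. If $X_j$ has terminals $T_j$ and inner nodes $W_j$, then $T_{j-1}\subseteq T_j\cup W_j$. Put $T_0=\emptyset$.

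We build modules $(i,j]$ with terminals $T_i\cup T_j$.

- The module $(j-1,j]$ has the edges and light calls of $X_j$, and inner nodes $W_j\setminus T_{j-1}$.
- The *join* $(i,l]$ calls $(i,j]$ and $(j,l]$. Its inner nodes are $T_j\setminus(T_i\cup T_l)$, with their original weights.

Each node occurs in consecutive modules of the path, so the two parts of a join share only nodes of $T_j$. It follows that $(0,j]$ has the same expansion as $X_j$.

Build the dyadic intervals by joining their halves. Build every other prefix $(0,j]$ by joining $(0,j-2^e]$ and $(j-2^e,j]$, where $2^e$ is the largest power of two dividing $j$. Redirect the calls to $X_j$ to $(0,j]$, and discard unused modules.

Each positive index is an endpoint or cut point of $O(L)$ joins, which gives the size bound. Each heavy path contributes $O(L)$ to the height. A copy of $(0,j]$ uses $2j-1$ of these modules in place of $j$. ∎

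The projection in Algorithm 2.2 is symmetric and does not increase norms. Hoeffding's inequality therefore gives, for a fixed vector $\psi$ on the active edges of a piece and any $j\ge1$,
$$\Pr\big[\,|\langle z,\psi\rangle|>\sqrt{\kappa j}\,\|\psi\|_2\big]\le 2R^{-12j}. \tag{3}$$
In particular, a round fails with probability $O(R^{-6})$.

**Proposition 2.6** *Except with probability $\tilde O(R^{-6})$, Algorithm 2.2 finishes without failure in $O(L^3)$ rounds and $\tilde O(|F|)$ time. The initial deletion, and each passage from $\hat F$ to the stored matrix, only lower entries. Each removes at most an $R^{-7}$ fraction of the mass.*

**Proof:** Consider a round that starts with $N$ nonzeros. The pieces contain at least $N/2$ edges. Each row or column lies in at most one piece per class. So the spaces of circulations have total dimension at least
$$N/2-12Ln_1D-12L(n_1+n_2)\ge N/4.$$
This dimension equals $\mathbb E\sum_ez(e)^2$.

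Let $\Phi=\sum_e\big(1+\ln(F(e)/\tau\sigma)\big)$, summed over the nonzeros. Then $N\le\Phi\le O(LN)$. Put $t_e=\gamma wz(e)/F(e)$ and $Y=\sum_e(t_e-t_e^2/4)$, summed over the active edges. We always have $|Y|\le2N$. Since $\mathbb Et_e=0$ and $|t_e|\ge\gamma|z(e)|/2$, we have $\mathbb EY\le-\gamma^2N/64$.

If the round does not fail, then $|t_e|\le\frac12$, and so $\ln(1+t_e)\le t_e-t_e^2/4$. Rounding down and deleting can only lower the potential. Hence the new potential is at most $\Phi+Y$.

Set the potential to zero upon failure or termination. Its expectation then falls by a factor $1-\Omega(L^{-2})$ in each round. After $O(L^3)$ rounds it is below $R^{-6}$. The potential is at least 1 while the algorithm is running, which proves the first claim.

Each lowering removes at most $2\tau\sigma$ from an entry, and so at most $2R^{-8}\sigma$ in total. The mass stays above $\sigma/2$, which proves the second claim. ∎

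The *current network* is the expansion of the program as it stands during the computation. An unfinished product counts with its exact value $FB$. This network undergoes three kinds of changes:

- *Rewrites* are steps 2 and 4 of Algorithm 2.4, with exact products.
- *Perturbations* are the passages from $F$ to $\hat F$ in a round.
- *Trims* are the operations that lower entries.

Perturbations preserve row and column sums, and trims lower them. Both therefore preserve balance.

**Proposition 2.7** *Rewrites preserve balance and the transfer matrix, and do not increase $\mu(V)$. A trim, applied to all copies of its module, removes mass at most $R^{-7}\mu(V)$.*

**Proof:** Put $K=M^{-1}F_{WW}$ and $E=M^{-1}F_{WT}$, so that $K\mathbf 1+E\mathbf 1\le\mathbf 1$. Step 2 replaces $K$ by $K^2$ and $E$ by $(I+K)E$. The new inner row sums, divided by the weights, are
$$E\mathbf 1+K(K\mathbf 1+E\mathbf 1)\le\mathbf 1 .$$
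The new row sums at the terminals are
$$F_{TT}\mathbf 1+\tfrac12F_{TW}(\mathbf 1+K\mathbf 1+E\mathbf 1),$$
which are at most the old ones. Step 4 does not increase them either, because $E\mathbf 1\le\mathbf 1$. Both updates commute with transposition, so the same holds for column sums. The weights only decrease.

After step 1, the row sums of $K$ are at most $1-\tau$. Algorithm 2.3 never increases the row sums of its product. After $j$ repetitions of step 2 they are therefore at most $(1-\tau)^{2^j}$. In particular, the matrix
$$Q=F_{TT}+F_{TW}(I-K)^{-1}E$$
is always defined.

If the walk is observed only outside the inner nodes of the copies, each copy acts as its scaled flow $Q$. Thus the transfer matrix depends on the module only through $Q$. Step 4 plainly preserves $Q$, and step 2 preserves it because
$$(I-K)^{-1}=\tfrac12\big[I+(I+K)(I-K^2)^{-1}(I+K)\big].$$

The flow of the network has mass at most $\mu(V)$. This gives the bound on the trim in step 1 and, with Proposition 2.6, on the trims in pruning. In step 3 the row sums of $K$ are at most $(1-\tau)^{R^{12}}\le\tau$, so that trim removes at most $\tau\mu(V)$. ∎

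We now bound the time. In a module with $\nu$ nodes, dividing rows leaves $|B|$ unchanged and at most doubles $|F|$. The matrix $F$ has at most $|B|$ columns. Hence Algorithm 2.3 takes time $\tilde O(|F|+|B|+\nu D)$ and returns $\tilde O(\nu D)$ nonzeros.

Each repetition in Algorithm 2.4 therefore adds $\tilde O(\nu D)$ nonzeros, and the final flow has $\tilde O(|T|D)$. Summing over modules and calls gives total time $\tilde O(m+nD)=\tilde O(m+nS)$. Each module uses $O(L^5)$ pruning rounds. We abort if a bound on the number of rounds is exceeded.

### 2.4. Accuracy

**The error of one round.**

**Definition 2.8** Let $F$ be nonnegative, and let $y$ be a real vector on its columns. A matrix $\hat F$ is *$\eta$-close to $F$ at $y$* if it has the same row and column sums, $\hat F\ge F/2$, and
$$\Big|\sum_{u,v}g(u)^2(\hat F-F)(u,v)\,y(v)\Big|\le\eta\Big(\sum_{u,v}F(u,v)\big(g(u)-g'(v)\big)^2\Big)^{1/2}\Big(\sum_{u,v}F(u,v)\,g(u)^2\big(y(v)-c(u)\big)^2\Big)^{1/2} \tag{4}$$
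for all $g\ge0$ on the rows, $g'\ge0$ on the columns, and real $c$ on the rows.

The vector $y$ is fixed, but $g$ is arbitrary. We need this because $g^2$ will be the density of a walk that depends on $\hat F$.

Closeness is preserved by scaling, and by embedding the matrices in larger index sets. By Cauchy–Schwarz it is preserved by sums, including sums with an unchanged matrix.

It is also preserved by multiplication on the right. If $B$ is stochastic and $\hat F$ is $\eta$-close to $F$ at $By$, then $\hat FB$ is $\eta$-close to $FB$ at $y$. To see this, apply (4) with $Bg'$ in place of $g'$, and use Jensen's inequality in both factors.

**Proposition 2.9** *Fix $F$, $y$, and pieces satisfying (2). With probability at least $1-R^{-6}$ over the signs, the matrix $\hat F$ of Algorithm 2.2 is $\eta$-close to $F$ at $y$, where $\eta=4/\sqrt{\lambda D}$.*

**Proof:** The row and column sums are preserved because $z$ is a circulation. If $|z(e)|\le\sqrt\kappa$ for all $e$, then $\hat F\ge F/2$. Since (4) is preserved by sums, it remains to prove it for one piece.

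Let $U$ be the set of active rows of the piece. For $u\in U$, let $\bar y_u$ be the average of $y$ over its neighbors $v$ in the piece. Summing over these neighbors, define
$$b(u)=\gamma w\sum_vz(u,v)y(v)=\gamma w\sum_vz(u,v)\big(y(v)-\bar y_u\big),\qquad q(u)=w\sum_v\big(y(v)-\bar y_u\big)^2 .$$
Extend $b$ and $q$ additively to sets of rows. We claim that, for all $u\in U$ and all $J\subseteq U$,
$$|b(u)|\le\tfrac12\sqrt{w\,q(u)},\qquad |b(U\setminus J)|\le\tfrac12\sqrt{w\,|J|\;q(U\setminus J)} . \tag{5}$$

For $J=\emptyset$, the second inequality holds because the column sums of $z$ vanish. The other cases are instances of (3), with $j=1$ and with $j=|J|$. There are at most $R^3$ edges and pieces, and at most $R^j$ sets of size $j$ in a piece. Thus (5) and the bounds on $|z(e)|$ hold in all pieces, except with probability at most
$$4R^{-9}+2R^3\sum_{j\ge1}R^{-11j}\le R^{-6}.$$

Now let $g,g',c$ be arbitrary. Together, $g$ and $g'$ form a function on the vertices of the piece. Let $\bar g\ge0$ be its degree-weighted mean, and put
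$$J=\{u\in U:g(u)<\bar g/2\},\qquad I_1=w\sum_{u\in U}(g(u)-\bar g)^2,\qquad I_2=\sum_{u\in U}g(u)^2q(u).$$
The sum on the left of (4) is
$$\sum_{u\in U}g(u)^2b(u)=\bar g^2\,b(U\setminus J)+\sum_{u\in U\setminus J}\big(g(u)^2-\bar g^2\big)b(u)+\sum_{u\in J}g(u)^2b(u).$$

By the choice of $J$, we have $w\bar g^2|J|\le4I_1$ and $\bar g^2q(U\setminus J)\le4I_2$. By (5), the first term has absolute value at most $2\sqrt{I_1I_2}$.

In both remaining sums, the coefficient of $b(u)$ has absolute value at most $3g(u)|g(u)-\bar g|$. By (5) and Cauchy–Schwarz, these sums contribute at most $\frac32\sqrt{I_1I_2}$ together.

Active rows have degree at least $D$, and $F\ge w$ on the piece. So (2) gives
$$I_1\le\frac1{\lambda D}\sum_{uv}F(u,v)\big(g(u)-g'(v)\big)^2 .$$
The average minimizes squared deviation, so $q(u)\le\sum_vF(u,v)(y(v)-c(u))^2$. This proves (4). ∎

**The error in the whole network.**

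Fix a balanced network and a source $s$ with $\mu(V)/\mu(s)\le R$. Let $x(v)$ be the expected number of visits to $v$ from $s$, divided by $\mu(v)$. Let $\delta(v)=\mu(v)-\sum_uF(v,u)$. The walk stops at $v$ with probability $p(v)=x(v)\delta(v)$.

**Proposition 2.10** *We have $x\le1/\mu(s)$ everywhere, and*
$$\sum_{u,v}F(u,v)\big(\sqrt{x(u)}-\sqrt{x(v)}\big)^2\le1+\ln R .$$

**Proof:** The vector $x$ is the increasing limit obtained by iterating, from zero, the equations
$$\mu(v)x(v)=\mathbf 1[v=s]+\sum_ux(u)F(u,v). \tag{6}$$
No flow enters $s$, and the column sums are at most the weights. By induction, every iterate is at most $1/\mu(s)$. Also $x(s)=1/\mu(s)$.

Multiply (6) by $\psi(v)$ and sum over $v$. For every function $\psi$ on the support of $x$, this gives
$$\sum_{u,v}x(u)F(u,v)\big(\psi(v)-\psi(u)\big)=\sum_vp(v)\psi(v)-\psi(s). \tag{7}$$
In particular, $\sum_vp(v)=1$.

We use the inequality $(\sqrt a-\sqrt b)^2\le a\ln(a/b)+(b-a)$, where the logarithmic term is zero if $a=0$. Note that $x(u)F(u,v)>0$ implies $x(v)>0$. By (7) with $\psi=\ln x$, and by Jensen's inequality,
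$$\sum_{u,v}F(u,v)\,x(u)\ln\frac{x(u)}{x(v)}=\ln x(s)+\sum_vp(v)\ln\frac1{x(v)}\le\ln\frac{\sum_v\delta(v)}{\mu(s)}\le\ln R .$$

For the linear terms, balance gives $\sum_{u,v}F(u,v)x(v)\le\sum_v\mu(v)x(v)$. Summing (6) gives $\sum_{u,v}F(u,v)x(u)=\sum_v\mu(v)x(v)-1$. So these terms contribute at most 1. ∎

Extend $f$ by zero outside the sinks. Let $y(v)\in[0,1]$ be the expected value of $f$ where the walk from $v$ stops, counting zero if it never stops. Then $y(s)=[Pf]_s$. Conditioning on the first step gives
$$\sum_vF(u,v)\big(y(v)-y(u)\big)=\delta(u)\big(y(u)-f(u)\big). \tag{8}$$
We write $y^2$ for the entrywise square of $y$.

**Proposition 2.11** *Let $F$ be the flow of the network, and let $\hat F$ be $\eta$-close to $F$ at both $y$ and $y^2$. Define $\hat y$ from $\hat F$ as $y$ is defined from $F$. Then*
$$\big|\sqrt{\hat y(s)}-\sqrt{y(s)}\big|\le2\beta,\qquad\text{where }\beta=\eta\sqrt{2(1+\ln R)} .$$

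**Proof:** Both networks are balanced and have the same $\delta$. In this proof, $x$ and $p$ refer to the walk of $\hat F$. Put
$$\Delta=\hat F-F,\qquad Z=\sum_{u,v}x(u)F(u,v)\big(y(v)-y(u)\big)^2 .$$

Apply (4) with $g=g'=\sqrt x$. Take $c=y$ for the vector $y$, and $c=y^2$ for the vector $y^2$. Since $F\le2\hat F$, Proposition 2.10 bounds the first factor. Since $|y(v)^2-y(u)^2|\le2|y(v)-y(u)|$, we obtain
$$|x^T\Delta y|\le\beta\sqrt Z,\qquad |x^T\Delta y^2|\le2\beta\sqrt Z. \tag{9}$$

Now use (7) for $\hat F$ with $\psi=y$. With (8) and $\Delta\mathbf 1=0$, it gives
$$x^T\Delta y=\sum_vp(v)f(v)-y(s)=\hat y(s)-y(s).$$

Use it again with $\psi=y^2$, writing
$$y(v)^2-y(u)^2=(y(v)-y(u))^2+2y(u)(y(v)-y(u)).$$
Since $2yf-y^2\le f^2\le f$, this gives
$$Z=\sum_vp(v)\big(2y(v)f(v)-y(v)^2\big)-y(s)^2-x^T\Delta y^2\le\hat y(s)+2\beta\sqrt Z .$$

Hence $\sqrt Z\le\sqrt{\hat y(s)}+2\beta$. By (9),
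$$|\hat y(s)-y(s)|\le\beta\sqrt{\hat y(s)}+2\beta^2 .$$
Let $a$ be the sum of the two square roots in the statement. If they differed by more than $2\beta$, then $a>2\beta$. The left side would then exceed $2\beta a>\beta a+2\beta^2$, a contradiction. ∎

**Proof of Theorem 1.1:** The time was bounded in Section 2.3. Fix $f$. We follow $\sqrt{y(s)}$ in the current network, for all sources $s$. It starts at $\sqrt{[Pf]_s}$ and ends at $\sqrt{[\hat Pf]_s}$. By Proposition 2.7, rewrites do not change it, and $\mu(V)/\mu(s)\le R$ holds throughout.

Run the modules of each height side by side. A *step* consists of at most one perturbation in each of them. There are $O(L^2)$ heights, and so $O(L^7)$ steps. Copies of modules of the same height are separate summands of the flow of the network.

Condition on the computation before a step, and on the pieces chosen in it. This determines $y$. For each copy of a module, restrict $y$ and $y^2$ to the relevant nodes of that copy. If the matrix being pruned is the left factor of a product $FB$, multiply both restrictions by $B$. This gives at most $2R$ vectors, all fixed before the signs are drawn.

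Apply Proposition 2.9 to each of these vectors. The copies of a module share their signs, but a union bound needs no independence. By the closure properties following Definition 2.8, the new flow of the whole network is $\eta$-close to the old one at $y$ and $y^2$.

By Proposition 2.11, the step changes $\sqrt{y(s)}$ by $O(L^{7/2}/\sqrt D)$. All steps together change it by
$$O\big(L^{21/2}/\sqrt D\big)\le\frac1{2\sqrt S}.$$

A trim removes mass at most $R^{-7}\mu(V)$. Since $x\le1/\mu(s)$, the walk uses the removed flow with probability at most $R^{-6}$. So a trim changes $\sqrt{y(s)}$ by at most $R^{-3}$. There are $O(RL^5)\le R^2$ trims, which contribute at most $1/R\le1/(2\sqrt S)$.

We have excluded $\tilde O(R)$ events, each of probability $\tilde O(R^{-6})$. Their union has probability less than $R^{-2}$. ∎

## 3. Matrix circuits

### 3.1. Nonnegative inputs

**Proof of Corollary 1.2:** Each input and gate becomes a module whose terminals are an input layer and an output layer of $d$ nodes each. In its expansion, the input layer receives no flow and sends at most $\pi$. The output layer sends no flow and receives at most $\pi$. The construction is as follows.

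- An input $A_i$ has the flow $\operatorname{diag}(\pi)A_i$ between its two layers.
- A product $XY$ has one inner layer of weight $\pi$. It calls $X$ before this layer and $Y$ after it.
- A mixture calls $X$ and $Y$ between its two layers, with scales $q$ and $1-q$.
- A resolvent has inner layers $U$ and $U'$, of weights $\pi/(1-q)$ and $q\pi/(1-q)$. It calls $X$ from $U$ to $U'$ with scale $q/(1-q)$. Diagonal flows $\pi$ lead from the input to $U$ and from $U$ to the output. A diagonal flow $q\pi/(1-q)$ leads from $U'$ to $U$.

In the last case, a walk in $U$ leaves with probability $1-q$, and otherwise applies $X$ and returns.

By induction, the stated bounds on the terminals hold and every inner node is balanced. When the terminal layers have weight $\pi$, the transfer matrix is the value of the gate. The number of copies and the total inner weight are at most its length. The program has $m+O(rd)$ edges and $n=O(rd)$, so Theorem 1.1 applies. ∎

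### 3.2. Real-valued inputs

Suppose that the inputs are real and that their entrywise absolute values satisfy the hypotheses of Corollary 1.2. Following [8], write each input as $A^+-A^-$, using its positive and negative parts, and replace it by
$$\begin{pmatrix}A^+&A^-\\A^-&A^+\end{pmatrix}.$$
These matrices satisfy the hypotheses with the vector $(\pi,\pi)/2$.

All three gates preserve this block form. They act separately on the sum and on the difference of the two blocks. So the difference of the output blocks is the desired output, and their sum $\bar P$ is the output on the absolute values.

Subtracting the estimated blocks therefore estimates every entry $(i,j)$, with high probability, to within
$$2\sqrt{2\bar P(i,j)/S}+2/S.$$
As in [8], this bound does not benefit from cancellation.

## 4. Chains with a counter

The levels of a quasi-birth–death process are identical, so one measure on the phases balances all of them. We compute this measure first.

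**Proof of Corollary 1.3:** Put $\alpha=1/(8SH)$, $A'_e=(1-\alpha)A_e$, and $A'=A'_{-1}+A'_0+A'_1$. Compute a row vector $\pi$ such that every entry of $\pi(I-A')$ lies in $[\frac12,\frac32]$.

The matrix $I-A'$ is an M-matrix, and its inverse has row and column sums at most $d/\alpha$. By [1, Theorem 2], with the solver of [9], such a $\pi$ is found in time $(m+d)\log^{O(1)}(d/\alpha)$. The result can be checked, and the computation repeated if necessary. Expanding $(I-A')^{-1}$ as a series gives
$$\pi\ge\tfrac12,\qquad \|\pi\|_1\le\frac{3d}{2\alpha},\qquad \pi A'\le\pi-\tfrac12 . \tag{10}$$

We define modules $X_k$, whose terminals are a bottom level and a top level. The module $X_1$ has three flows:

- $\operatorname{diag}(\pi)A'_1$ from bottom to top;
- $\operatorname{diag}(\pi)A'_{-1}$ from top to bottom;
- $\operatorname{diag}(\pi)A'_0$ within the top.

The module $X_{j+k}$ calls $X_j$ and $X_k$, joined at an inner level of weight $\pi$. Thus $X_k$ is built from $O(\log 2k)$ modules.

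The last module has inner levels $1$, $t$ and $t+H$, each of weight $\pi$. They are joined by calls to $X_{t-1}$ and $X_H$. If $t=1$, the first two levels coincide and the first call is omitted.

We add the flow $\operatorname{diag}(\pi)A'_0$ within level 1. We also add $\operatorname{diag}(\pi)A'_{-1}$ from level 1 to a level of sinks of weight $\pi$. Source $i$ has weight $\frac12$ and sends flow $\frac12$ to state $(i,t)$.

By (10), the network is balanced. It satisfies the hypotheses of Theorem 1.1 with $R$ polynomial in $2dStH$.

Its walk is the given process, stopped with probability $\alpha$ per step or on rising above level $t+H$. Hence its transfer matrix satisfies $P\le G^t$. A descent that takes at most $H$ steps never rises that far. So the row sums of $G^t-P$ are at most
$$\frac1{8S}+\alpha H=\frac1{4S}.$$
Therefore $\sqrt{Pf}$ and $\sqrt{G^tf}$ differ by at most $1/(2\sqrt S)$ in each coordinate. Apply Theorem 1.1 with $4S$ in place of $S$. ∎

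The case $A_0=A_1=0$, with $H=t$, is the $t$th power of a substochastic matrix.

## 5. Limits of the method

The following construction uses the idea of Potechin and Shallit [17] of recording a vertex in the length of a path.

**Proposition 5.1** *From a simple graph with $r\ge 2$ vertices and $N$ edges, one can construct in time $O(r+N)$ stochastic matrices $A$ and $B$ with the following properties. If the graph has no triangle, then a specified entry of $A^{r+2}$ and a specified entry of $(A^{r+2}B)^{3r^4}$ are zero. Otherwise they are at least $1/(3r^4)$ and $1-1/e$, respectively.*

**Proof:** The states are $a_i,b_i,c_i,d_i$ for $1\le i\le r$, together with an accepting state and a rejecting state. Under $A$, the last two are absorbing, and the other transitions are as follows.

- From $a_i$, go to $a_{i+1}$ with probability $1-1/r$ if $i<r$. Go to $b_j$ with probability $r^{-2}$ for each edge $ij$.
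- From $b_j$, go to $c_k$ with probability $1/r$ for each edge $jk$.
- From $c_k$, go to $d_l$ with probability $1/r$ for each edge $kl$.
- From $d_l$, go to $d_{l+1}$ if $l<r$.

All remaining probability goes to the rejecting state.

A walk from $a_1$ through $a_i,b_j,c_k,d_l$ reaches $d_r$ at time $r+2+i-l$. So it is at $d_r$ at time $r+2$ only if $ijk$ is a triangle. One triangle contributes probability at least $(1-1/r)^{r-1}r^{-4}\ge1/(3r^4)$.

Let $B$ send $d_r$ and the accepting state to the accepting state, and every other state to $a_1$. The second product then makes up to $3r^4$ independent trials, and accepts if one succeeds. ∎

The second product has a circuit with $O(\log r)$ gates and polynomial length. Hence Corollary 1.2 without the common vector $\pi$, even for constant $S$, would detect triangles in time $(r+N)\log^{O(1)}r$.

By the first product, the same would follow if the time in Corollary 1.3 were polylogarithmic in $S$. This also applies to the question in [2] of computing an entry of a power to high precision in nearly linear time. We know of no triangle detection algorithm that is this fast.

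## 6. Discussion

For balanced chains, the accuracy of the random-walk method can be obtained at nearly the cost of sampling each part once, however often that part is used. The algorithm never computes the values or densities of the expanded chain. They appear only in the analysis.

The result has several limits. Unlike the scores of [8], our estimates are not claimed to be unbiased, and the algorithm does not produce independent samples of the true walk. The guarantee (1) is for vectors $f$ chosen independently of the algorithm's randomness. The logarithmic factors are large, and they become polynomial in the input size when the expansion, the range of the weights, or the bound $H$ is exponentially large. We leave open whether the dependence on the weights can be removed.
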